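# The diversity–multiplexing tradeoff for short blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal diversity–multiplexing tradeoff of the Rayleigh channel with $m$ transmit and $n$ receive antennas when the block length $\ell$ is smaller than $m$. This is the case left open by Zheng and Tse (2003) and by Elia et al. (2006). We give an explicit piecewise linear curve and show that it is always achievable. We prove that it is the optimal tradeoff, at every rate, whenever $m+n+\ell$ is odd or $\ell\le|m-n|+1$. This covers all block lengths when $n\le2$ or $n\ge2m-2$. For the remaining parameters, we prove optimality outside an explicit interval of rates, and only up to one unit of diversity inside it. The pairwise error bound can be read as the mean of a periodic function of a rank-one projection. Exchanging its two probing vectors exchanges space and time, and bounded functions of the number of confusable codewords then yield converses for arbitrary codes.

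## 1 Introduction

Multiple antennas can raise the data rate of a wireless link or lower its error probability. Zheng and Tse (2003) quantified the exchange between these two uses. Consider $m$ transmit antennas, $n$ receive antennas, blocks of $\ell$ channel uses and a large signal-to-noise ratio $\rho$. The best code with about $\rho^R$ words has error probability about $\rho^{-d(R)}$. The function $d$ is the *diversity–multiplexing tradeoff*, and $r=R/\ell$ is the multiplexing gain.

Let $D_{u,v}$ be the piecewise linear function on $[0,\min(u,v)]$ that equals $(u-i)(v-i)$ at each integer $i$. Zheng and Tse proved the *outage bound* $d(R)\le D_{m,n}(R/\ell)$, with equality for $\ell\ge m+n-1$. Elia et al. (2006) extended the equality to all $\ell\ge m$.

For $\ell<m$, equality fails. The outage bound tends to $mn$ at low rates, whereas any two codewords are confused with probability of order at least $\rho^{-n\ell}$. To our knowledge, the tradeoff has remained open in this range, apart from high rates and the case $\ell=1$, $m\le n$. The obstacle to a converse is that the number of codewords confusable with the transmitted one is heavy-tailed. Its mean says little about the probability that it is non-zero.

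**Main contributions.** We write the pairwise error bound in a form that Delogne and Jacques (2026) used to approximate Grassmannian kernels. They pass a heavy-tailed rank-one projection $a^\top\Delta b$ through a bounded function, and obtain a closed-form kernel when this function is periodic. The complex version of their kernel governs pairwise errors on the Rayleigh channel. In that setting $a$ is a receive antenna and $b$ is a direction in time. Since the two probes play the same role, the kernel also describes a transposed channel with $\ell$ transmit antennas and block length $m$.

Set $k=n+\ell-m$ and $i_0=\min(\ell,\max(0,\lfloor k/2\rfloor))$. For $0<R\le\ell\min(m,n)$, define

$$
d^\star(R)=\begin{cases}
D_{\ell,n}(R/m), & R\le mi_0,\\
n\ell-i_0(k-i_0)-R, & mi_0\le R\le \ell(n-i_0),\\
D_{m,n}(R/\ell), & R\ge \ell(n-i_0).
\end{cases}\tag{1}
$$

This curve follows the outage curve of the transposed channel, then a segment of slope $-1$, then the usual outage curve.

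**Theorem 1 (Tradeoff for short blocks).** *Let $1\le\ell<m$ and $n\ge1$.*

1. *We always have $d\ge d^\star$.*
2. *If $m+n+\ell$ is odd, or if $\ell\le|m-n|+1$, then $d=d^\star$.*
3. *In the remaining cases, $d(R)=d^\star(R)$ outside the interval $m(i_0-1)<R<\ell(n-i_0)$, and $d(R)\le d^\star(R)+1$ inside it.*

Sec. 2 recalls the model and introduces the kernel. Sec. 3 proves achievability and explains why the union bound cannot give a converse. Sec. 4 develops the converse bounds, and Sec. 5 assembles them. Earlier work is discussed in Sec. 6. Three longer proofs are in the appendices.

**Notations and conventions.** The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. A Gaussian vector or matrix has i.i.d. $\mathcal{CN}(0,1)$ entries. We assume $\rho\ge2$ and set $\delta=\rho^{-1/2}$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$, as well as $A$, $A_0$ and $c$, depend neither on $\rho$ nor on the code. The fractional part of $p$ is $\{p\}$. A code is an indexed family of $m\times\ell$ matrices, and $X'\ne X$ refers to distinct indices. We write $\Delta=X-X'$.

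## 2 Background and preliminaries

### 2.1 The Rayleigh channel

A uniformly chosen word $X$ of a code $\mathcal C$ is received as

$$
Y=\sqrt\rho\,HX+W, \tag{2}
$$

where $H\in\mathbb C^{n\times m}$ and $W\in\mathbb C^{n\times\ell}$ are independent Gaussian matrices. Only the receiver knows $H$. We denote by $P_{\rm e}$ the average error probability of maximum-likelihood decoding, with ties broken uniformly.

Consider families of codes $\mathcal C_\rho$ with $\log|\mathcal C_\rho|/\log\rho\to R$ and with the average of $\|X\|^2$ bounded by a constant. The tradeoff $d(R)$ is the supremum of $\lim-\log P_{\rm e}/\log\rho$ over these families. Our results hold whether the limit is read as an upper or a lower one.

### 2.2 Wishart exponents

Let $G$ be a $u\times v$ Gaussian matrix. The non-zero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $GG^*$ have density proportional to

$$
\prod_s\lambda_s^{|u-v|}e^{-\lambda_s}\prod_{s<s'}(\lambda_s-\lambda_{s'})^2 .
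$$

Zheng and Tse (2003) deduced that $\mathbb P(\det(I+\rho GG^*)\le\rho^t)=\rho^{-D_{u,v}(t)+o(1)}$ for $0<t\le\min(u,v)$. Integrating over $t$ gives, for fixed $\theta\ge0$,

$$
\mathbb E\det(I+\rho GG^*)^{-\theta}\le\rho^{-\min_t[D_{u,v}(t)+\theta t]+o(1)}. \tag{3}
$$

We also need one particular outage event. Given $0\le p\le\min(u,v)$, let $\tau_s=1$ for $s\le\lfloor p\rfloor$, let $\tau_{\lfloor p\rfloor+1}=\rho^{\{p\}-1}$, and let $\tau_s=\rho^{-1}$ for larger $s$. Integrating the density over $3^{-s}\le\lambda_s/\tau_s\le2\cdot3^{-s}$ gives, uniformly in $p$,

$$
\mathbb P(\lambda_s\le\tau_s\text{ for all }s)\gtrsim\prod_{s\le\min(u,v)}\tau_s^{\,u+v+1-2s}=\rho^{-D_{u,v}(p)}. \tag{4}
$$

### 2.3 The periodic kernel

For independent Gaussian probes $a\in\mathbb C^m$ and $b\in\mathbb C^\ell$, define

$$
\kappa(\Delta)=\mathbb E\exp\big(2\mathsf i\sqrt\rho\,\operatorname{Re}(a^*\Delta b)\big).
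$$

Integrating out either probe first gives

$$
\kappa(\Delta)=\mathbb E\,e^{-\rho\|a^*\Delta\|^2}=\mathbb E\,e^{-\rho\|\Delta b\|^2}=\det(I+\rho\Delta^*\Delta)^{-1}. \tag{5}
$$

Given $H$, the decoder prefers $X'$ to the transmitted word $X$ with probability at most $\exp(-\rho\|H\Delta\|^2/4)$. The rows of $H$ are $n$ independent probes, so we recover the classical union bound (Tarokh et al., 1998):

$$
P_{\rm e}\lesssim\max_X\sum_{X'\ne X}\kappa(X-X')^n. \tag{6}
$$

## 3 Unbounded counts and achievable exponents

It is convenient to write

$$
f(t)=D_{\ell,n}(t)+mt,\qquad\text{so that}\quad f(i)=n\ell-i(k-i)\quad\text{at integers }i. \tag{7}
$$

The slope of $f$ on $[i,i+1]$ is $2i+1-k$. Its minimum on $[0,\min(\ell,n)]$ is $f(i_0)$.

### 3.1 Transposed division-algebra codes

For every $m$, there is a lattice $\Lambda\subset\mathbb C^{m\times m}$ of real rank $2m^2$ whose non-zero elements satisfy $|\det Z|\ge1$ (Elia et al., 2006). We keep $\ell$ columns of its elements.

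**Proposition 2 (Transposed codes).** *For every $\theta\ge m$,*

$$
d(R)\ge\min_t\big[D_{\ell,n}(t)+\theta(t-R/m)\big].
$$

*Proof.* Write $Z=[Z_1,Z_2]$ with $Z_1\in\mathbb C^{m\times\ell}$, and set $L=\rho^{R/(2m\ell)}$. By averaging, some translate of $\Lambda$ has $\gtrsim L^{2m\ell}=\rho^R$ points with $\|Z_1\|\le L$ and $\|Z_2\|\le1$. Keep a number of them of order $\rho^R$, and take the matrices $Z_1/L$ as codewords. Apply Fischer's inequality $|\det Z|^2\le\det(Z_1^*Z_1)\det(Z_2^*Z_2)$ to differences. It shows that distinct words satisfy

$$
\det(\Delta^*\Delta)\gtrsim\rho^{-R/m}.
$$

Let $B$ be an $\ell\times n$ Gaussian matrix and let $Q=I+\rho BB^*$. By (5) and $\|\Delta\|\le2$,

$$
\kappa(\Delta)^n=\mathbb E\,e^{-\rho\|\Delta B\|^2}\lesssim\mathbb E\,e^{-\|\Delta Q^{1/2}\|^2}.
$$

By the inequality between arithmetic and geometric means, the points $XQ^{1/2}$ are $s$-separated in $\mathbb R^{2m\ell}$, where $s^{2\ell}=c\rho^{-R/m}\det Q$. A volume comparison then gives

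$$
\sum_{X'\ne X}e^{-\|\Delta Q^{1/2}\|^2}\lesssim(1+s^{-2m\ell})\,e^{-s^2/2}\lesssim s^{-2\ell\theta},
$$

where the last step uses $\theta\ge m$. By (6), $P_{\rm e}\lesssim\rho^{\theta R/m}\,\mathbb E(\det Q)^{-\theta}$. We conclude with (3). ∎

### 3.2 Random codes and the limits of the union bound

High rates are covered by the random coding bound of Zheng and Tse (2003), which we recall in a parallel form.

**Proposition 3 (Random codes).** *For every $0\le\theta\le\ell$,*

$$
d(R)\ge\min_t\big[D_{m,n}(t)+\theta(t-R/\ell)\big].
$$

*Proof.* Take $\lceil\rho^R\rceil$ independent Gaussian words. Given $H$, the mean error probability is $\lesssim\min(1,z)\le z^{\theta/\ell}$, where $z=\rho^R\det(I+\rho HH^*)^{-\ell}$. Apply (3). Markov's inequality selects a code that meets this bound, up to a constant, and has bounded average energy. ∎

The truncation at $1$ is essential. Take $m=n=\ell=2$ and $R=3$. With probability about $\rho^{-1}$, the matrix $H$ is within $\delta$ of a rank-one matrix. Most words of any code are then confusable with $\gtrsim\rho$ others. The mean number of confusable words is therefore $\gtrsim1$, although $d(3)=1/2$. A lower bound on the sum in (6) is thus not a converse.

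## 4 Bounded counts for converse bounds

In this section and in the appendices, codes have diameter at most $1$. A word $X$ is *confused* under $H$ if $\|H(X-X')\|\le\delta$ for some $X'\ne X$. We set

$$
\pi(\mathcal C)=\max_{X\in\mathcal C}\ \mathbb P_H(X\text{ is confused}).
$$

Replacing $\delta$ by $A\delta$, with $A\ge1$, increases each of these probabilities by a factor at most $A^{2mn}$. Indeed, the density of $AH$ is at least $A^{-2mn}$ times that of $H$.

**Definition 4 (Converse exponent).** A number $E$ is a *converse exponent at rate $R$* if there is a constant $A$ such that, for all $\rho$, every code with at least $A\rho^R$ words satisfies $\pi(\mathcal C)\ge\rho^{-E}/(A\log\rho)$.

**Lemma 5.** *If $E$ is a converse exponent at rate $R'$, then $d(R)\le E$ for all $R>R'$.*

*Proof.* Take a code from one of the families of Sec. 2.1. At least half of its words have both energy and error probability at most four times the respective averages. When the transmitted word is confused, decoding fails with probability bounded below by an absolute constant. After rescaling by a constant, these words form a code of diameter at most $1$ with $\pi\lesssim P_{\rm e}$. For large $\rho$, it has more than $A\rho^{R'}$ words. ∎

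### 4.1 A bound for any number of transmit antennas

Our first converse stops the count of confusable words at the scale where it reaches a fixed density.

**Proposition 6 (Stopped count).** *For $\ell\le m$ and $0\le R\le n\ell$, the number $n\ell-R$ is a converse exponent at rate $R$.*

The proof is in App. A. This bound matches $d^\star$ when $k\le1$. For larger $k$, the dominant errors involve nearly singular differences $\Delta$, which we find by probing the code from the right.

### 4.2 Exchanging the probes

Let $F=(F_1\subset\dots\subset F_m)$ be a uniformly random complete flag in $\mathbb C^m$. Let $P_t$ be the projector onto $F_t$, with $P_0=0$. For a real *level* $p\in[0,m]$, define

$$
\|\Delta\|_{F,p}=\max\big(\delta^{-1}\|P_{\lfloor p\rfloor}\Delta\|,\ \delta^{-\{p\}}\|P_{\lceil p\rceil}\Delta\|\big),\qquad
K_p=\#\{X'\ne X:\|X-X'\|_{F,p}\le1\}.
$$

Unless a subscript indicates otherwise, probabilities involving $K_p$ are taken over $F$ and an independent uniform $X\in\mathcal C$. We define $\|\Delta^*\|_{G,q}$ in the same way for a uniform flag $G$ in $\mathbb C^\ell$ and a level $q\in[0,\ell]$.

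The right singular vectors of $H$, completed at random if $n<m$, define a uniform flag independent of the singular values. On the event in (4), $\|\Delta\|_{F,p}\le1$ implies $\|H\Delta\|\le3\delta$. Hence

$$
\pi(\mathcal C)\gtrsim\rho^{-D_{m,n}(p)}\max_X\mathbb P_F(K_p\ge1),\qquad 0\le p\le\min(m,n). \tag{8}
$$

To count neighbours, choose orthonormal vectors $u_t\in F_t\cap F_{t-1}^\perp$, each depending only on $F_{t-1}$ and $F_t$. Quantise $u_t^*X$ on a grid of step $c\delta$ for $t\le\lfloor p\rfloor$. If $p$ is not an integer, also quantise $u_{\lceil p\rceil}^*X$ with step $c\delta^{\{p\}}$. We call the resulting classes *$p$-cells*. For small $c$, they have the following properties.

- **(C1)** Two words in the same $p$-cell satisfy $\|\Delta\|_{F,p}\le1/4$.
- **(C2)** For $p'\ge p$, the words in one $p$-cell occupy $O(\rho^{\ell(p'-p)})$ $p'$-cells.
- **(C3)** Call two $p$-cells adjacent if they contain words with $\|\Delta\|_{F,p}\le1$. Each cell is adjacent to $O(1)$ cells.

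There is only one $0$-cell. If $|\mathcal C|\ge A\rho^{\ell p}$, then (C1) and (C2) show that half of the words have $K_p\ge1$. By (8), we recover the outage bound:

$$
D_{m,n}(R/\ell)\ \text{is a converse exponent at every rate }R\le\ell\min(m,n). \tag{9}
$$

The next lemma is a version of the symmetry (5) for flags.

**Lemma 7 (Exchange of probes).** *Let $\|\Delta\|\le1$, $q\in[0,\ell]$ and $p=q+m-\ell$. Then*

$$
\mathbb P_F\big(\|\Delta\|_{F,p}\le1\big)\gtrsim\rho^{-(m-\ell)(\ell-q)}\ \mathbb P_G\big(\|\Delta^*\|_{G,q}\le\tfrac12\big).
$$

*Proof.* We may assume that the right-hand side is non-zero. Apply Hadamard's inequality in a basis adapted to a flag $G$ with $\|\Delta^*\|_{G,q}\le1/2$. By (5), this gives $\kappa(\Delta)\gtrsim\rho^{-(\ell-q)}$.

Choose coordinates in which $\Delta$ consists of a square block $\Delta_0$ above $m-\ell$ zero rows. Almost surely, $F_{m-\ell}$ is the range of $[T,I]^*$ for a unique $T\in\mathbb C^{(m-\ell)\times\ell}$. The density of $T$ is bounded below on the unit ball, and $\|P_{m-\ell}\Delta\|\le\|T\Delta_0\|$. The ellipsoid $\|T\|^2+\rho\|T\Delta_0\|^2\le1/4$ has volume $c\,\kappa(\Delta)^{m-\ell}$. Therefore

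$$
\mathbb P\big(\|P_{m-\ell}\Delta\|\le\delta/2\big)\gtrsim\kappa(\Delta)^{m-\ell}\gtrsim\rho^{-(m-\ell)(\ell-q)}.
$$

Fix $F_{m-\ell}$ in this event. Take a polar decomposition $(I-P_{m-\ell})\Delta=VS$, where $V:\mathbb C^\ell\to F_{m-\ell}^\perp$ is unitary and $S$ is Hermitian. The spaces $G_t=V^*(F_{m-\ell+t}\cap F_{m-\ell}^\perp)$ form a uniform flag. Their projectors $Q_t$ satisfy

$$
\|(P_{m-\ell+t}-P_{m-\ell})\Delta\|=\|Q_tS\|=\|SQ_t\|\le\|\Delta Q_t\|=\|Q_t\Delta^*\|.
$$

Thus $\|\Delta\|_{F,p}\le\frac12+\|\Delta^*\|_{G,q}$, which proves the lemma. ∎

The pigeonhole principle, applied on the right, now gives a lower bound for a truncated count on the left.

**Lemma 8 (Truncated mean).** *Let $q\in[0,\ell]$, $p=q+m-\ell$ and $R\ge mq$. If $|\mathcal C|\ge A\rho^R$ with $A$ large enough, then*

$$
\mathbb E\min\big(K_p,\ \rho^{R-mq+\ell\lceil q\rceil}\big)\gtrsim\rho^{R-\ell p}.
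$$

This mean may still come from rare, large values of $K_p$. The following lemma converts such values into errors at a higher level. It also increases their probability when the two levels are far enough apart.

**Lemma 9 (Crowded cells).** *There is a constant $A_0$ such that, uniformly in $0\le p\le p'\le m$,*

$$
\max_X\mathbb P_F(K_{p'}\ge1)\gtrsim\mathbb P\big(K_p\ge A_0\rho^{\ell(p'-p)}\big)^{\beta}
$$

*whenever the last probability is positive. Here $\beta=0$ if $p'=m$. For $p'<m$,*

$$
\beta=1\ \text{ if }\lfloor p'\rfloor\le\lceil p\rceil,\qquad \beta=\frac{m-\lfloor p'\rfloor}{m-\lceil p\rceil}\ \text{ otherwise}.
$$

These two lemmas are proved in Apps. B and C. Together they show that the steep part of the transposed outage curve constrains the original channel.

**Proposition 10 (Transposed outage bound).** *Let $\ell<m$, $q\in[0,\ell]$ and $i=\lceil q\rceil$. Assume either that $2i+1\le k$, or that $i=\ell$ and $2\ell-1\le k$. Then $f(q)-R$ is a converse exponent at every rate $R\in[mq,\ mq+\ell-i]$.*

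*Proof.* Set $p=q+m-\ell$ and $j=\lceil p\rceil=i+m-\ell$. Since $q\le\min(\ell,k)$, we have $p\le\min(m,n)$. Since $\ell j-mi=(\ell-i)(m-\ell)$, we also have $R\le\ell j$.

Let $g(t)=D_{m,n}(t)+\ell t$. Comparing values at integers shows that $g(t+m-\ell)=f(t)$ for $0\le t\le\min(\ell,k)$. In particular, $g(p)=f(q)$. By (7) and the hypothesis, $g$ is non-increasing on $[p,j]$. On each interval $[j+v,j+v+1]$ in its domain, with $v=0,1,\dots$, its slope is at most $2v$.

Decompose the mean in Lemma 8 dyadically. We obtain $T\in[1,\rho^{\ell(i+1)}]$ such that

$$
\mathbb P(K_p\ge T)\gtrsim\frac{\rho^{R-\ell p}}{T\log\rho}.
$$

If $T\le A_0$, then (8) gives $\pi(\mathcal C)\gtrsim\rho^{R-g(p)}/\log\rho$, as required. Otherwise, define $p'>p$ by $T=A_0\rho^{\ell(p'-p)}$.

If $n<m$, the first alternative of the hypothesis must hold, and $p'\le p+i+1\le p+k-q=n$. If $n\ge m$ and $p'\ge m$, then Lemma 9 at level $m$ gives $\pi(\mathcal C)\gtrsim1$. This suffices because $f(q)-R\ge(n-i-1)(\ell-i)\ge0$.

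We may therefore assume $p'\le n$ and $p'<m$. Lemma 9 and (8) give $\pi(\mathcal C)\gtrsim\rho^{-\Phi}/\log\rho$, where

$$
\Phi=D_{m,n}(p')+\beta(\ell p'-R)=g(p')-R-(1-\beta)(\ell p'-R).
$$

If $p'<j+1$, then $\beta=1$ and $g(p')\le g(p)$, so $\Phi\le f(q)-R$.

Otherwise, write $p'=j+u+\phi$ with an integer $u\ge1$ and $0\le\phi<1$. The bounds on the slopes give

$$
g(p')-g(p)\le u(u-1)+2u\phi\le u(u+\phi).
$$

On the other hand, $R\le\ell j$ and $m-j\le\ell$ give

$$
(1-\beta)(\ell p'-R)\ge\frac{u}{m-j}\,\ell(u+\phi)\ge u(u+\phi).
$$

Hence $\Phi\le g(p)-R=f(q)-R$ in this case too. ∎

### 4.3 Removing one antenna on each side

Prop. 10 covers the beginning of the straight segment in (1). We obtain the rest by induction on the number of antennas.

**Lemma 11.** *Let $m,n\ge2$. If $E$ is a converse exponent at rate $R$ for $(m-1,n-1,\ell)$, then it is a converse exponent at rate $R+\ell$ for $(m,n,\ell)$.*

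*Proof.* Let $A$ be the constant for the smaller system, and set $\varepsilon=\rho^{-E}/(A\log\rho)$. In any code for that system, fewer than $A\rho^R$ words are confused with probability below $\varepsilon$. Otherwise these words would form a subcode violating Def. 4.

In the larger system, condition on the unit vector $v$ such that the first row of $H$ is a positive multiple of $v^*$. The restriction of $H$ to $v^\perp$ consists of a zero row and an $(n-1)\times(m-1)$ Gaussian matrix. It is independent of $Hv$, and $\|Hv\|\le1$ has constant probability.

Split the code into $O(\rho^\ell)$ classes within which $\|v^*\Delta\|\le\delta$. Apply the first paragraph to the projection of each class onto $v^\perp$. For all but $O(\rho^{R+\ell})$ words $X$, the conditional probability that some $X'\ne X$ has $\|H\Delta\|\le2\delta$ is then $\gtrsim\varepsilon$. For a code with a large enough multiple of $\rho^{R+\ell}$ words, averaging over $X$ and $v$ gives $\pi\gtrsim\varepsilon$. ∎

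**Proposition 12 (Straight segment).** *Let $0\le i<\ell\le m$ be integers with $2i+1\le k$. Then $f(i)-R$ is a converse exponent at every rate $R\in[mi,\ \ell(m-\ell+i+1)]$.*

*Proof.* We use induction on $m$, with $\ell$ and $k$ fixed. If $m=\ell$, then (9) gives the exponent $f(R/\ell)-R$. This is at most $f(i)-R$, because $f$ is non-increasing on $[i,i+1]$.

Let $m>\ell$, so that $n=k+m-\ell\ge2$. Prop. 10 with $q=i$ covers $R\le mi+\ell-i$. For larger $R$, the rate $R-\ell$ lies in the stated interval for $(m-1,n-1,\ell)$. By (7), the value of $f(i)$ for that system is smaller by exactly $\ell$. Lemma 11 completes the induction. ∎

## 5 The resulting tradeoff

*Proof of Thm. 1.* We first prove achievability. If $R\in[mi,m(i+1)]$ with $i<i_0$, apply Prop. 2 with $\theta=n+\ell-2i-1\ge m$. Since $-\theta$ is the slope of the convex function $D_{\ell,n}$ on $[i,i+1]$, this gives $D_{\ell,n}(R/m)$. The choice $\theta=m$ gives $f(i_0)-R$. If $R\in[\ell j,\ell(j+1)]$ with $n-i_0\le j<\min(m,n)$, then Prop. 3 with $\theta=m+n-2j-1\le\ell$ gives $D_{m,n}(R/\ell)$. Thus $d\ge d^\star$.

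For the converse, we apply Lemma 5 with $R'\uparrow R$. The third piece of (1) always follows from (9). The condition $\ell\le|m-n|+1$ means that $k\le1$ or $k\ge2\ell-1$, and $k$ has the parity of $m+n+\ell$. There are four cases.

- If $k\le1$, then $d^\star(R)=n\ell-R$, and Prop. 6 applies.
- If $k\ge2\ell-1$, then $d^\star(R)=D_{\ell,n}(R/m)$ throughout. Prop. 10 applies with $q=R/m$.
- If $1<k<2\ell-1$ and $k=2i_0+1$, then Prop. 10 with $q=R/m$ gives the first piece. Prop. 12 with $i=i_0$ gives the second, since $m-\ell+i_0+1=n-i_0$.
- If $1<k<2\ell-1$ and $k=2i_0$, then Prop. 10 gives the first piece up to $R=m(i_0-1)$. From there to $R=\ell(n-i_0)$, Prop. 12 with $i=i_0-1$ gives the exponent $f(i_0-1)-R=f(i_0)+1-R\le d^\star(R)+1$. ∎

Tab. 1 gives an example of each case.

| $(m,n,\ell)$ | Vertices $(r,d)$ of $d^\star$ | Vertices of the outage bound | Status |
|---|---|---|---|
| $(4,2,2)$ | $(0,4),(2,0)$ | $(0,8),(1,3),(2,0)$ | exact |
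| $(4,8,2)$ | $(0,16),(2,7),(4,0)$ | $(0,32),(1,21),(2,12),(3,5),(4,0)$ | exact |
| $(4,4,3)$ | $(0,12),(\frac43,6),(3,1),(4,0)$ | $(0,16),(1,9),(2,4),(3,1),(4,0)$ | exact |
| $(3,3,2)$ | $(0,6),(\frac32,2),(2,1),(3,0)$ | $(0,9),(1,4),(2,1),(3,0)$ | exact for $r\ge2$, within $1$ below |

*Table 1: The tradeoff in terms of the multiplexing gain $r=R/\ell$.*

The exceptional case requires $|m-n|+2\le\ell\le m-1$, and hence $3\le n\le2m-3$. Combined with Elia et al. (2006), Thm. 1 therefore determines the tradeoff for every block length when $n\le2$ or $n\ge2m-2$.

The theorem also shows how many transmit antennas are useful for given $n$ and $\ell\ge2$. For all $m\ge n+\ell-1$, the tradeoff equals $\ell(n-r)$ and Gaussian random codes attain it. For smaller $m$, the outage bound falls below this line at high rates.

## 6 Related Works

The closest work is that of Zheng and Tse (2003). For short blocks, they proved the random coding bound of Prop. 3, improved it at low rates by expurgation, and solved the case $\ell=1$, $m\le n$. Achievability of the second and third pieces of (1), and optimality of the third, are due to them. Our contributions are the achievability of the first piece and the converses for the first two.

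Codes with non-vanishing determinant attain the outage bound when $\ell\ge m$. This was shown by Yao and Wornell (2003) for two antennas and by Elia et al. (2006) in general. Tavildar and Viswanath (2006) characterised the codes that do so for every fading law. Our construction is a variant of the rectangular codes of Elia et al., with rows and columns exchanged. The relation between determinant sums such as (6) and the tradeoff was studied for lattice codes by Vehkalahti et al. (2013). Our converses assume no lattice structure.

The determinant in (5) is classical in space–time coding (Tarokh et al., 1998). From Delogne and Jacques (2026) we take its representation as a periodic function of a two-probe projection. Our truncated counts resemble their replacement of a heavy-tailed statistic by a bounded function of it. Applying the pigeonhole principle to columns rather than rows is familiar from the Singleton bound for rank-metric codes (Delsarte, 1978). The stopping argument in App. A is that of the reverse weak-type inequality of Stein (1969). The last step of App. C is the usual derivation of a Kruskal–Katona-type shadow bound from the inequality of Loomis and Whitney (1949).

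## 7 Conclusion

We have determined the diversity–multiplexing tradeoff for blocks shorter than the number of transmit antennas whenever $m+n+\ell$ is odd or $\ell\le|m-n|+1$. In all cases, we have determined it to within one unit of diversity. At low rates, the outage curve is replaced by that of the channel with space and time exchanged.

We conjecture that $d=d^\star$ also when $m+n+\ell$ is even and $|m-n|+2\le\ell<m$, but we have not proved it. In that case, the function $g$ in Prop. 10 starts increasing immediately after its minimum, before Lemma 9 provides any compensation. The smallest unresolved system is $(m,n,\ell)=(3,3,2)$.

## Appendix A. Proof of Prop. 6

Let $M=|\mathcal C|\ge2$. We show that $\pi(\mathcal C)\gtrsim\min(1,M\delta^{2n\ell})$. Identify channel matrices with points of $\mathbb R^{2mn}$, and let $Q_0=[-2,2)^{2mn}$. Lebesgue measure is denoted by $|\cdot|$.

*(a) A measure on exact collisions.* Fix $X$. For each $X'\ne X$, the space $\{H:H\Delta=0\}$ contains a real subspace of dimension $2n(m-\ell)$. Let $\nu_{X'}$ be the uniform probability measure on the unit ball of such a subspace. Every cube $Q$ of diameter $s$ satisfies $\nu_{X'}(Q)\lesssim s^{2n(m-\ell)}$. The measure $\nu=\sum_{X'\ne X}\nu_{X'}$ has mass $M-1$ and is carried by a Lebesgue-null subset of $Q_0$.

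*(b) Stopping.* Let $\lambda=A\delta^{-2n\ell}$, with $A$ large. Let $\Omega_X$ be the union of the maximal dyadic subcubes $Q\subset Q_0$ with $\nu(Q)>\lambda|Q|$. Since $\nu$ is singular, these cubes carry all its mass.

If $Q_0$ is itself selected, then $\Omega_X=Q_0$. Otherwise, the parent of each selected cube fails the test, so $\nu(Q)\le2^{2mn}\lambda|Q|$. Summing over the selected cubes gives, in both cases,

$$
|\Omega_X|\gtrsim\min(1,M\delta^{2n\ell}). \tag{10}
$$

*(c) Crowded output balls.* Let $H$ belong to a selected cube $Q$ of diameter $s$. By (a), at least $\max(1,cA(s/\delta)^{2n\ell})$ words $X'\ne X$ have $\nu_{X'}(Q)>0$, with $c$ independent of $A$. For each of them, some $H'\in Q$ annihilates $\Delta$, so $\|H\Delta\|\le s$. Their images therefore lie in the closed ball $B_X$ of centre $HX$ and radius $s$.

If $2s\le\delta$, all words with image in $B_X$ are confused. If $2s>\delta$, at most $(4s/\delta)^{2n\ell}$ of them are not confused, because the images of such words are $\delta$-separated. For $A$ large, at least half of the words with image in $B_X$ are thus confused in either case.

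*Final bound.* Fix $H\in Q_0$ and consider the balls $B_X$ for which $H\in\Omega_X$. By Besicovitch's covering theorem (Mattila, 1995, Thm. 2.7), a subfamily covers all their centres with overlap bounded in terms of $n\ell$. By (c),

$$
\#\{X:H\in\Omega_X\}\lesssim\#\{X:X\text{ is confused under }H\}.
$$

Integrate over $Q_0$, where the Gaussian density is bounded below, and use (10). The average confusion probability, and hence $\pi(\mathcal C)$, is $\gtrsim\min(1,M\delta^{2n\ell})$. ∎

## Appendix B. Proof of Lemma 8

*(a) Neighbours on the right.* The matrices $X^*$ have rows of length $m$. For every flag $G$, they therefore occupy $O(\rho^{mq})$ $q$-cells. If $A$ is large, at least half of them share their cell with $\rho^{R-mq}$ others or more. It follows that, for at least a third of the words $X$, this happens with probability at least $1/4$ over $G$.

Fix such a word $X$. Let $S$ be the set of $X'\ne X$ for which $\|\Delta^*\|_{G,q}\le1/4$ for some flag $G$. Define the weight

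$$
w(X')=\mathbb P_G\big(\|\Delta^*\|_{G,q}\le\tfrac12\big).
$$

By (C1), $\sum_{X'\in S}w(X')\ge\rho^{R-mq}/4$.

*(b) Keeping few neighbours.* Moving the first $\lceil q\rceil$ adapted basis vectors of $G$ by at most $c\delta$ changes $\|\Delta^*\|_{G,q}$ by at most $1/4$. These vectors range over a Stiefel manifold of real dimension at most $2\ell\lceil q\rceil$. Hence $w(X')\gtrsim\rho^{-\ell\lceil q\rceil}$ for every $X'\in S$.

Let $\bar T=\rho^{R-mq+\ell\lceil q\rceil}\ge1$. Take $S'=S$ if $|S|\le\bar T$, and otherwise let $S'$ consist of any $\lfloor\bar T\rfloor$ elements of $S$. In both cases, $\sum_{X'\in S'}w(X')\gtrsim\rho^{R-mq}$.

*Final bound.* The number of $X'\in S'$ with $\|\Delta\|_{F,p}\le1$ is at most $\min(K_p,\bar T)$. By Lemma 7, its mean over $F$ is

$$
\gtrsim\rho^{-(m-\ell)(\ell-q)}\rho^{R-mq}=\rho^{R-\ell p}.
$$

Averaging over $X$ proves the lemma. ∎

## Appendix C. Proof of Lemma 9

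*(a) Passing to cells.* Let $T=A_0\rho^{\ell(p'-p)}$, and let $N_0$ be the bound on the number of adjacent cells in (C3). Let $\mathcal E$ be the event that the $p$-cell of $X$ contains at least $T/N_0$ words. This event depends only on $X$ and $F_1,\dots,F_j$, where $j=\lceil p\rceil$.

Fix $F$. To each cell containing a word with $K_p\ge T$, assign a most populated adjacent cell, possibly itself. The assigned cell has at least $T/N_0$ words, and at least as many as the original cell. Each cell is assigned at most $N_0$ times. Hence

$$
\mathbb P(\mathcal E)\ge\mathbb P(K_p\ge T)/N_0 .
$$

By (C1), a word with $K_{p'}=0$ is alone in its $p'$-cell. By (C2), each $p$-cell contains $O(\rho^{\ell(p'-p)})$ such words. We can thus choose $A_0$ so that

$$
\mathbb P(\mathcal E,\ K_{p'}=0)\le2^{-m-2}\,\mathbb P(\mathcal E). \tag{11}
$$

This proves the lemma when $\beta=1$. It also settles the case $p'=m$, because some word then has $K_m\ge1$, and $K_m$ does not depend on $F$.

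*(b) Good subspaces.* In the remaining case, set $\mu=m-j$ and $\sigma=m-\lfloor p'\rfloor$. Then $1\le\sigma<\mu$ and $\beta=\sigma/\mu$. Call a $\sigma$-dimensional subspace $V$ *good for $X$* if

$$
\mathbb P_F\big(K_{p'}\ge1\ \big|\ F_{\lfloor p'\rfloor}=V^\perp\big)\ge\tfrac12 .
$$

The count $K_{p'}$ depends on the flag only through $F_{\lfloor p'\rfloor}$ and $F_{\lceil p'\rceil}$. Given $F_{\lfloor p'\rfloor}$, the space $F_{\lceil p'\rceil}$ is independent of $F_1,\dots,F_j$. Therefore (11) implies

$$
\mathbb P\big(\mathcal E,\ F_{\lfloor p'\rfloor}^\perp\text{ is not good for }X\big)\le2^{-m-1}\,\mathbb P(\mathcal E). \tag{12}
$$

Realise $F_j^\perp$ as the span of independent Gaussian vectors $z_1,\dots,z_\mu$, and draw $F_1,\dots,F_{j-1}$ uniformly inside $F_j$. For each $S\subset\{1,\dots,\mu\}$ of size $\sigma$, let $V_S$ be the span of $(z_s)_{s\in S}$. Given $X,F_1,\dots,F_j$, each $V_S$ is a uniform $\sigma$-dimensional subspace of $F_j^\perp$, just as $F_{\lfloor p'\rfloor}^\perp$ is.

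There are at most $2^m$ sets $S$. By (12) and a union bound, all the $V_S$ are good for $X$ with probability at least $\mathbb P(\mathcal E)/2$. Fix a word $X$ for which this lower bound holds.

*Final bound.* Let $\gamma$ be the probability that a uniform $\sigma$-dimensional subspace of $\mathbb C^m$ is good for this word. We use the following form of the Loomis–Whitney inequality (Finner, 1992). Suppose that the events $E_S$ depend on subsets $S$ of a family of independent variables, and that each variable belongs to exactly $t$ of these subsets. Then $\mathbb P(\bigcap_SE_S)\le\prod_S\mathbb P(E_S)^{1/t}$.

Here there are $\binom\mu\sigma$ subsets and $t=\binom{\mu-1}{\sigma-1}$, so $\mathbb P(\mathcal E)/2\le\gamma^{\mu/\sigma}$. Consequently,

$$
\mathbb P_F(K_{p'}\ge1)\ge\gamma/2\gtrsim\mathbb P(\mathcal E)^{\sigma/\mu}\gtrsim\mathbb P(K_p\ge T)^\beta . \qquad∎
$$

## References

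R. Delogne and L. Jacques. Random features for Grassmannian kernel approximation with bounded rank-one projections. *Transactions on Machine Learning Research*, 2026.

P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A*, 25(3):226–241, 1978.

P. Elia, K. R. Kumar, S. A. Pawar, P. V. Kumar, and H.-F. Lu. Explicit space–time codes achieving the diversity–multiplexing gain tradeoff. *IEEE Trans. Inf. Theory*, 52(9):3869–3884, 2006.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4):1893–1901, 1992.

L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55:961–962, 1949.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

E. M. Stein. Note on the class $L\log L$. *Studia Math.*, 32:305–310, 1969.

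V. Tarokh, N. Seshadri, and A. R. Calderbank. Space–time codes for high data rate wireless communication: performance criterion and code construction. *IEEE Trans. Inf. Theory*, 44(2):744–765, 1998.

S. Tavildar and P. Viswanath. Approximately universal codes over slow-fading channels. *IEEE Trans. Inf. Theory*, 52(7):3233–3258, 2006.

R. Vehkalahti, H.-F. Lu, and L. Luzzi. Inverse determinant sums and connections between fading channel information theory and algebra. *IEEE Trans. Inf. Theory*, 59(9):6060–6082, 2013.

H. Yao and G. W. Wornell. Achieving the full MIMO diversity–multiplexing frontier with rotation-based space–time codes. In *Proc. Allerton Conf. on Communication, Control, and Computing*, 2003.

L. Zheng and D. N. C. Tse. Diversity and multiplexing: a fundamental tradeoff in multiple-antenna channels. *IEEE Trans. Inf. Theory*, 49(5):1073–1096, 2003.
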